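\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=60pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1:}\ }

\begin{document}

\begin{center}
{\Large\bfseries Invertibility and Asymptotic Normality in the Zero-Inflated\\ Autoregressive Conditional Duration Model\\ with Three Time-Varying Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
The zero-inflated autoregressive conditional duration model lets the scale, dispersion, and inflation of a discrete distribution follow score dynamics. Its existing theory covers a time-varying scale only, and forces the score coefficient $a$ to vanish as the autoregressive coefficient $b$ approaches one. We give a theory for the correctly specified model with one or all three parameters time-varying. We assume only that a moment of the Jacobian products of the filter decays along the trajectories which the model itself generates. From this we derive stationarity, ergodicity, invertibility from any initial value, identification, and the strong consistency and asymptotic normality of the global maximum likelihood estimator. For a time-varying scale and dispersion $\alpha$, the bound $a\le b\alpha/(1+\alpha)$ suffices. As $b\to1$, it is within a factor of two of the point where the Fisher information can explode. For three time-varying parameters, small score coefficients suffice, however persistent the scale is.

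\medskip
\noindent\textbf{Keywords:} Autoregressive Conditional Duration Model, Zero-Inflated Negative Binomial Distribution, Score-Driven Model, Invertibility, Maximum Likelihood.

\medskip
\noindent\textbf{JEL Codes:} C13, C22, C41.

\section{Introduction}

Times between trades are strongly dependent, and a large share of them are zero or nearly zero. Blasques, Holý, and Tomanová (2024), henceforth BHT, capture both features with the zero-inflated autoregressive conditional duration (ZIACD) model. It describes rounded durations by a zero-inflated negative binomial distribution whose parameters are updated by the score. BHT prove invertibility of the filter (their Proposition 1) and give conditions for consistency and asymptotic normality of the maximum likelihood (ML) estimator (their Lemmas 1 and 2).

Three gaps remain. First, the theory keeps the dispersion $\alpha$ and the inflation $\pi$ static, whereas the fitted model lets all three parameters move. Second, the invertibility conditions imply
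\begin{equation}\label{eq:old}
a<4(1-b)\frac{\alpha}{1+\alpha},
\end{equation}
where $a$ and $b$ are the score and autoregressive coefficients of the scale. The reported estimates have $b>0.998$ and exceed this bound by factors of more than thirty. Third, stationarity, identification, four moments of the durations, and additional regularity conditions are assumed.

The restriction \eqref{eq:old} comes from bounding the derivative of the update at the worst possible state. A long duration combined with a small scale makes the update strongly expansive, but the model rarely produces this combination. We therefore consider each parameter value only together with data generated by that same value. We show that such a condition is enough to control both a filter started far from the truth and the likelihood over the whole parameter space.

Our results close the three gaps under correct specification. Theorems \ref{th:inv}--\ref{th:an} establish invertibility, consistency, and asymptotic normality with one or three time-varying parameters. For a time-varying scale, their assumptions hold whenever
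\begin{equation}\label{eq:new}
a\le b\,\frac{\alpha}{1+\alpha},
\end{equation}
so high persistence is no longer an obstacle. The resulting normality theorem strictly extends that of BHT (Corollary \ref{cor:bht}). To our knowledge, no earlier result covers the model with three time-varying parameters.

Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:theory} states the three theorems, and Section \ref{sec:explicit} turns their assumption into parameter restrictions. Section \ref{sec:disc} describes the limits of the results and Section \ref{sec:con} concludes. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

\subsection{Invertibility and Estimation of Score-Driven Models}

Score-driven models are due to Creal et al.\ (2013) and Harvey (2013). Their standard theory follows Bougerol (1993) and Straumann and Mikosch (2006), and requires a negative expected logarithm of a Lipschitz coefficient taken over all states. Blasques et al.\ (2022) develop this approach in general. Wintenberger (2013) and Blasques et al.\ (2018) check the condition on the sample. It is also the primitive condition in Livieri and Palmari (2026). Donker van Heel et al.\ (2026) treat multivariate filters for arbitrary data, and for explicit score updates they need a bounded Hessian. The ZIACD Hessian is unbounded. With a time-varying dispersion, even the one-step Lipschitz coefficient is infinite at every positive duration.

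The closest precursor of our assumption is the mean-square condition under which Harvey (2013) and Andres and Harvey (2012) derive information matrices. As Blasques et al.\ (2018) point out, that line of work takes the initial state as known and maximizes the likelihood over a small neighborhood of the truth. Sorokin (2011) uses the derivative along the true path to study non-invertibility of volatility models.

\subsection{Origins of the Methods}

That local stability together with contractibility of pairs yields synchronization is a known principle for random dynamical systems; see Newman (2018). Average contraction with state-dependent probabilities goes back to Barnsley et al.\ (1988). Bounding likelihood ratios through Hellinger affinities and coverings is the method of Ibragimov and Has'minskii (1981) and Wong and Shen (1995). What we add is a construction that synchronizes any two ZIACD filters, a covering that is refined whenever the filter expands, and a likelihood expansion that needs only second moments of the Jacobian products.

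\section{Zero-Inflated ACD Model}\label{sec:model}

\subsection{Distribution and Score}

The state is $f=(u,v,w)'=(\ln\mu,\ln\alpha,\ln(\pi/(1-\pi)))'$, where $\mu$ is the scale. Put
\[
r=\frac1\alpha,\qquad p=\frac{\alpha\mu}{1+\alpha\mu},\qquad h=\ln(1+\alpha\mu),\qquad q=e^{-rh}.
\]
A duration has probabilities
\[
P_f(0)=\pi+(1-\pi)q,\qquad P_f(x)=(1-\pi)\,q\,\frac{p^x}{x!}\prod_{j=0}^{x-1}(j+r),\quad x\ge1 .
\]
Write $\ell(x,f)=\ln P_f(x)$, and let $s=(s_u,s_v,s_w)'$ and $H$ be its gradient and Hessian in $f$. With $\omega=(1-\pi)q/P_f(0)$ and $R=\sum_{j=0}^{x-1}r/(j+r)-rh$,
\begin{equation}\label{eq:score}
\begin{aligned}
&s_u=-\omega rp, && s_v=\omega r(h-p), && s_w=\pi(1-\pi)(1-q)/P_f(0) && (x=0),\\
&s_u=x(1-p)-rp, && s_v=s_u-R, && s_w=-\pi && (x\ge1).
\end{aligned}
\end{equation}
Clearly $s_u\ge-r$ and $|s_w|\le1$. Also $s_v\ge-1$. For $x=0$ this follows from $h\ge p$. For $x\ge1$, comparing the sum in $R$ with an integral gives $s_v\ge r(W-1-\ln W)-1$, where $W=(x+r)(1-p)/r$.

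\subsection{Score-Driven Dynamics}

Given the past, $x_i$ has distribution $P_{f_i}$, and
\[
f_{i+1}=\phi_\theta(x_i,f_i)=c+Bf_i+A\,s(x_i,f_i),
\]
with $c=(c_u,c_v,c_w)'$, $B=\mathrm{diag}(b_u,b_v,b_w)$, and $A=\mathrm{diag}(a_u,a_v,a_w)$. We consider two specifications, with $k$ time-varying coordinates.
\begin{itemize}
\item The \emph{full model} has $k=3$ and $\theta\in\mathbb R^9$. It is the model that BHT fit.
\item The \emph{scale model} has $k=1$, $a_v=a_w=b_v=b_w=0$, and $\theta\in\mathbb R^5$. It is the model of their theory. Here $c_v$ and $c_w$ determine the static $\alpha$ and $\pi$, and we write $a=a_u$ and $b=b_u$.
\end{itemize}
The parameter space $\Theta$ is compact, with $a_j>0$ and $0<b_j<1$ for every time-varying coordinate $j$. By the bounds on the score, the set
\[
\F=[u_-,\infty)\times[v_-,\infty)\times[-w_+,w_+]
\]
is invariant under all maps $\phi_\theta(x,\cdot)$ if, for all $\theta\in\Theta$,
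\begin{equation}\label{eq:F}
v_-\le\frac{c_v-a_v}{1-b_v},\qquad w_+\ge\frac{|c_w|+a_w}{1-b_w},\qquad u_-\le\frac{c_u-a_ue^{-v_-}}{1-b_u}.
\end{equation}
We fix such a set; it can be chosen to contain any given point. Let $\F_\theta=\F$ in the full model and $\F_\theta=\{f\in\F:v=c_v,\ w=c_w\}$ in the scale model. The law of the durations when $f_1=f\in\F_\theta$ is denoted by $\Pp_{\theta,f}$.

\subsection{Stability in the Mean}

Let $J_i=B+AH(x_i,f_i)$, and let $J_{j,i}=J_{i-1}\cdots J_j$, with $J_{i,i}$ the identity. For $m>0$, we call $\Theta$ \emph{$m$-stable} if there are $C<\infty$ and $\rho<1$ such that
\begin{equation}\label{eq:stable}
\E_{\theta,f}\|J_{1,n+1}\|^m\le C\rho^n\qquad\text{for all }\theta\in\Theta,\ f\in\F_\theta,\ n\ge1 .
\end{equation}
A point $\theta$ is $m$-stable if $\{\theta\}$ is. The condition weakens as $m$ decreases. The supremum over states is outside the expectation, and the same $\theta$ drives the data and the filter.

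\section{Estimation and Asymptotic Properties}\label{sec:theory}

The data follow $\Pp_{\theta_0,f}$, where $\theta_0\in\Theta$ and the initial state $f\in\F_{\theta_0}$ is unknown and possibly random. The filter $\hat f_{i+1}(\theta)=\phi_\theta(x_i,\hat f_i(\theta))$ starts at $\hat f_1(\theta)\in\F_\theta$. The time-varying coordinates of $\hat f_1(\theta)$ are either fixed numbers or the means $c_j/(1-b_j)$. The ML estimator is any measurable choice of
\[
\hat\theta_n\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\ell(x_i,\hat f_i(\theta)).
\]
We write $\Pp_0=\Pp_{\theta_0,\hat f_1(\theta_0)}$.

\subsection{Filter Invertibility}

\begin{theorem}[Filter invertibility]\label{th:inv}
In either model, let $\theta$ be $m$-stable for some $m>0$.
\begin{itemize}
\item[(i)] For all $f,g\in\F_\theta$, the filter started at $g$ satisfies $|\hat f_i-f_i|\to0$ exponentially fast, $\Pp_{\theta,f}$-almost surely.
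\item[(ii)] The laws $\Pp_{\theta,f}$, $f\in\F_\theta$, of the infinite sequence of durations are mutually equivalent.
\item[(iii)] The process $(x_i,f_i)$ has a unique stationary version with states in $\F_\theta$, and this version is ergodic.
\end{itemize}
\end{theorem}

Stability deals with filters that start close to the true state. For distant filters we use the overshooting of the update. A long duration raises the lower of two states more than the higher one, and its length can be tuned so that they almost meet.

\subsection{Consistency}

\begin{theorem}[Consistency of the ML estimator]\label{th:con}
Let $\Theta$ be $k$-stable. For every $K>0$ there are $C,\kappa>0$ such that, for all $n$ and $d>0$,
\begin{equation}\label{eq:tail}
\Pp_0\Big(|\hat\theta_n-\theta_0|\ge d,\ \max_{i\le n}x_i\le n^K\Big)\le Cn^Ce^{-\kappa nd^2}.
\end{equation}
For any true initial state, $|\hat\theta_n-\theta_0|=O(\sqrt{\ln n/n})$ almost surely.
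\end{theorem}

We neither assume nor claim that the filter at $\theta\ne\theta_0$ is invertible for data generated by $\theta_0$. The proof shows instead that a parameter value is unlikely to have both a high likelihood and a strongly expanding filter.

\subsection{Asymptotic Normality}

Let $\I(\theta_0)=\E[D_i^{*\prime}s(x_i,f_i)s(x_i,f_i)'D_i^*]$ be the Fisher information of the stationary model. Here $D^*_i$ is the stationary solution of the recursion for $\partial f_i/\partial\theta'$, constructed in the proof.

\begin{theorem}[Asymptotic normality of the ML estimator]\label{th:an}
Let $\Theta$ be $k$-stable and let $\theta_0\in\mathrm{int}(\Theta)$ be $2$-stable. Then $\I(\theta_0)$ is finite and positive definite and, for any true initial state,
\[
\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\to}N(0,\I(\theta_0)^{-1}).
\]
\end{theorem}

In the full model, the stability of $\theta_0$ follows from that of $\Theta$. No moment condition is placed on the durations.

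\section{Admissible Parameter Values}\label{sec:explicit}

\subsection{Time-Varying Scale}

\begin{proposition}[Stability of the scale model]\label{pr:scale}
In the scale model, $\Theta$ is $2$-stable if all its points satisfy
\begin{equation}\label{eq:suff}
b^2+(1-\pi)\frac a\alpha\Big(\frac a\alpha+\frac{6a}5-\frac{5b}4\Big)<1 .
\end{equation}
In particular, \eqref{eq:new} is sufficient, whatever the values of $c_u$ and $\pi$.
\end{proposition}

The intercept $c_u$ is large when durations are long relative to the unit of rounding. In that case the boundary is known exactly.

\begin{proposition}[Sharpness]\label{pr:sharp}
Fix $a,b,\alpha,\pi$ in the scale model and put
\[
\rho_\infty=b^2+(1-\pi)\frac a\alpha\Big(\frac a\alpha+a-2b\Big).
\]
If $\rho_\infty<1$, then $\theta$ is $2$-stable for all large $c_u$. If $\rho_\infty>1$, then for all large $c_u$ the Fisher information about $c_u$ in $n$ observations grows exponentially in $n$.
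\end{proposition}

If $a>2\alpha/(1+\alpha)$, then $\rho_\infty>1$ for $b$ near one. Hence, as $b\to1$, the bound \eqref{eq:new} cannot be relaxed by more than a factor of two. For $\pi=0$, $\rho_\infty$ is the mean-square coefficient of the gamma model in Harvey (2013).

Lemma 2 of BHT assumes a correctly specified stationary scale model with $\theta_0$ interior, $\E x_i^4<\infty$, and further regularity conditions. It also assumes their invertibility restrictions, which imply $b+(1-\pi)a/\alpha^2<1$.

\begin{corollary}[Comparison with BHT]\label{cor:bht}
If a stationary scale model has $\E x_i^4<\infty$ and $b+(1-\pi)a/\alpha^2<1$, then $\theta_0$ satisfies \eqref{eq:suff}. If $\theta_0$ is interior, every consistent ML estimator then has the limit law of Theorem \ref{th:an}, without further conditions.
\end{corollary}

\subsection{Three Time-Varying Parameters}

In the full model, $H_{vv}=-rh+O(1)$ as $u\to\infty$ for fixed $v$ and $x\ge1$. Thus $\sup_{f\in\F}\|B+AH(x,f)\|=\infty$, and the one-step contraction condition on $\F$ fails at every parameter value. Stability in the mean, by contrast, holds on a set with non-empty interior that extends to the unit root of the scale.

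\begin{proposition}[Stability of the full model]\label{pr:full}
Fix $v_-$, $w_+$, and $b^+<1$. There is $a^+>0$, depending only on these three numbers, with the following property. Every $\Theta$ on which \eqref{eq:F} holds, $b_v,b_w\le b^+$, and $a_u,a_v,a_w\le a^+$ is $4$-stable. In particular, Theorems \ref{th:inv}--\ref{th:an} apply with no restriction on $c_u$ or on $b_u\in(0,1)$.
\end{proposition}

\subsection{Comparison at Reported Estimates}

Table \ref{tab:emp} evaluates \eqref{eq:old} and \eqref{eq:new} at the scale coefficients and mean dispersions reported by BHT. These values come from fits of the full model, so the table only indicates realistic magnitudes for the scale model. All six stocks violate \eqref{eq:old}, and all six satisfy \eqref{eq:new} with a margin of more than a factor of six.

Checking the contraction condition on the sample does not remove the difficulty. On a state space containing the point $p=1/2$, the Lipschitz coefficient of the scale update is always at least $b$, and it exceeds $2$ when $x>12/a$. The condition of Blasques et al.\ (2018) therefore requires the share of such durations to be below $\log_2(1/b)$. This bound is less than $0.2$ percent for INGA and ASML, while the quantiles reported by BHT put the share above $5$ percent.

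\begin{table}[ht]
\centering\footnotesize
\caption{Reported estimates and the two upper bounds for the score coefficient.}\label{tab:emp}
\begin{tabular}{lrrrrrr}
\toprule
 & INGA & ASML & MCD & IBM & CSCO & MSFT\\
\midrule
$b$ & 0.998958 & 0.999509 & 0.999996 & 0.999954 & 0.999913 & 0.999938\\
Mean $\alpha$ & 2.45 & 2.35 & 2.17 & 2.02 & 2.26 & 1.70\\
$a$ & 0.109 & 0.089 & 0.033 & 0.032 & 0.052 & 0.032\\
Bound \eqref{eq:old} & 0.00296 & 0.00138 & 0.00001 & 0.00012 & 0.00024 & 0.00016\\
Bound \eqref{eq:new} & 0.709 & 0.701 & 0.685 & 0.669 & 0.693 & 0.630\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

\subsection{Misspecification}

Proposition 1 and Lemma 1 of BHT allow arbitrary stationary ergodic data, and our theorems do not replace them in that generality. The bound \eqref{eq:tail} does, however, limit the effect of misspecification. Let $\mathrm Q$ be any law under which, almost surely, $\max_{i\le n}x_i\le n^K$ eventually and
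\[
\limsup_n n^{-1}\ln\frac{\mathrm Q(x_1,\dots,x_n)}{\Pp_0(x_1,\dots,x_n)}\le\varepsilon .
\]
Changing measure in \eqref{eq:tail} costs a factor $e^{n\varepsilon'}$, for any $\varepsilon'>\varepsilon$. The Borel--Cantelli lemma then gives $\limsup_n|\hat\theta_n-\theta_0|^2\le\varepsilon/\kappa$, $\mathrm Q$-almost surely.

\subsection{Size of the Region for the Full Model}

We have not computed the constant $a^+$ in Proposition \ref{pr:full}, and we have not verified \eqref{eq:stable} at the nine-parameter estimates of BHT. Some of these have $a_w>2$ and call for a numerical study of \eqref{eq:stable}.

\section{Conclusion}\label{sec:con}

We base the asymptotic theory of the correctly specified ZIACD model on one condition about the model's own trajectories. This has three consequences.
\begin{enumerate}
\item Invertibility, consistency, and asymptotic normality extend to time-varying scale, dispersion, and inflation.
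\item For the scale model, the admissible score coefficient stays bounded away from zero as $b\to1$, and our bound is sharp there up to a factor of two.
\item Stationarity, identification, and non-singularity of the information become conclusions, and no moments of the durations are assumed.
\end{enumerate}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andres P, Harvey A (2012). ``The Dynamic Location/Scale Model.'' Working paper, University of Cambridge.

Barnsley MF, Demko SG, Elton JH, Geronimo JS (1988). ``Invariant Measures for Markov Processes Arising from Iterated Function Systems with Place-Dependent Probabilities.'' \emph{Annales de l'IHP B}, 24, 367--394.

Blasques F, Gorgi P, Koopman SJ, Wintenberger O (2018). ``Feasible Invertibility Conditions and Maximum Likelihood Estimation for Observation-Driven Models.'' \emph{Electronic Journal of Statistics}, 12, 1019--1052.

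Blasques F, Holý V, Tomanová P (2024). ``Zero-Inflated Autoregressive Conditional Duration Model for Discrete Trade Durations with Excessive Zeros.'' \emph{Studies in Nonlinear Dynamics and Econometrics}, 28, 673--702. arXiv:1812.07318.

Blasques F, van Brummelen J, Koopman SJ, Lucas A (2022). ``Maximum Likelihood Estimation for Score-Driven Models.'' \emph{Journal of Econometrics}, 227, 325--346.

Bougerol P (1993). ``Kalman Filtering with Random Coefficients and Contractions.'' \emph{SIAM Journal on Control and Optimization}, 31, 942--959.

Creal D, Koopman SJ, Lucas A (2013). ``Generalized Autoregressive Score Models with Applications.'' \emph{Journal of Applied Econometrics}, 28, 777--795.

Donker van Heel S, Lange RJ, van Os B, van Dijk D (2026). ``Gradient-Based Filtering under Misspecification: Stability and Error Bounds.'' arXiv:2502.05021.

Durrett R (2019). \emph{Probability: Theory and Examples}. Fifth Edition. Cambridge University Press.

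Hall P, Heyde CC (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Harvey AC (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press.

Ibragimov IA, Has'minskii RZ (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Livieri G, Palmari G (2026). ``Proper-Score Observation-Driven Filters: Tracking Efficiency, Estimation, and Continuous-Time Limits.'' arXiv:2608.02828.

Newman J (2018). ``Necessary and Sufficient Conditions for Stable Synchronization in Random Dynamical Systems.'' \emph{Ergodic Theory and Dynamical Systems}, 38, 1857--1875.

Sorokin A (2011). ``Non-Invertibility in Some Heteroscedastic Models.'' arXiv:1104.3318.

Straumann D, Mikosch T (2006). ``Quasi-Maximum-Likelihood Estimation in Conditionally Heteroscedastic Time Series: A Stochastic Recurrence Equations Approach.'' \emph{The Annals of Statistics}, 34, 2449--2495.

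Wintenberger O (2013). ``Continuous Invertibility and Stable QML Estimation of the EGARCH(1,1) Model.'' \emph{Scandinavian Journal of Statistics}, 40, 846--867.

Wong WH, Shen X (1995). ``Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs.'' \emph{The Annals of Statistics}, 23, 339--362.
\par}

\appendix

\section{Auxiliary Lemmas}

The positive constants $C$ and $\kappa$ may change from line to line. We write $\bar b<1$ for the largest autoregressive coefficient on $\Theta$ and $\|\cdot\|_m$ for the $L^m$ norm. A \emph{word} is a finite sequence of durations; every word has positive probability. On $\F$, $r$ is bounded above, $\pi$ is bounded away from $0$ and $1$, and $p\le h\le1+|u+v|$. The lemmas of this appendix do not use stability.

\begin{lemma}[Envelope]\label{le:env}
There are $\varepsilon_0>0$ and a function $Y(x,f)\ge1+x(1-p)$ with the following properties for $f\in\F$. The function $\ell(x,\cdot)$ extends holomorphically to the complex ball of radius $2\varepsilon_0$ around $f$. Its derivatives of orders one to three are bounded by $Y(x,f)$ on the ball of radius $\varepsilon_0$. Moreover,
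\[
Y(x,f)\le C(1+x+|f|),\qquad \sum_xP_f(x)e^{Y(x,f)/C}\le C .
\]
The constants depend only on $v_-$ and $w_+$.
\end{lemma}

\pf{Lemma \ref{le:env}}
Let a tilde denote evaluation at $f+z$ for small $z\in\mathbb C^3$. Put $\zeta=z_u+z_v$ and $\lambda=e^{-z_v}-1$, so that $\tilde r=(1+\lambda)r$. Then
\begin{gather*}
\tilde h-h=\ln(1+p(e^\zeta-1))=O(p|z|),\qquad \ln\tilde p-\ln p=-\ln(1+(1-p)(e^{-\zeta}-1))=O(1-p),\\
\sum_{j<x}\ln\frac{j+\tilde r}{j+r}=\lambda\sum_{j<x}\frac r{j+r}+O(1),
\end{gather*}
where the last line uses $\sum_{j\ge0}r^2/(j+r)^2\le1+r$. For $x\ge1$ this gives $\tilde\ell-\ell=\lambda R+O(1+x(1-p))$. For $x=0$, we have $\tilde r\tilde h=rh(1+O(|z|))$, so $|\tilde q-q|\le C|z|rh\,e^{-rh/2}\le C|z|$. Since $P_f(0)\ge\pi$, it follows that $\tilde\ell-\ell=O(1)$. Cauchy's estimates give the derivative bounds with
\[
Y=C\big(1+\mathbf 1_{\{x\ge1\}}(x(1-p)+|R|)\big)\le C(1+x+|f|).
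\]
It remains to bound exponential moments under the negative binomial law $\mathrm{NB}(r,p)$, which is $P_f$ with $\pi=0$. Since $pe^{(1-p)/2}\le\sqrt p$,
\[
\E e^{x(1-p)/2}=\Big(\frac{1-p}{1-pe^{(1-p)/2}}\Big)^r\le2^r .
\]
For $\lambda=\pm1/2$, the likelihood ratio of $\mathrm{NB}((1+\lambda)r,p)$ to $\mathrm{NB}(r,p)$ has mean one. It equals $e^{-\lambda rh}\prod_{j<x}(1+\lambda r/(j+r))$, which is at least $e^{\lambda R-\lambda^2(1+r)}$. Hence $\E e^{\pm R/2}\le e^{(1+r)/4}$. \qed

\medskip
We record some consequences. Differentiation under the sum is allowed, so $\E s=0$ and $\E H=-\E ss'$ under $P_f$. With $Y_i=Y(x_i,f_i)$,
\begin{equation}\label{eq:drift}
|f_{i+1}|\le\bar b|f_i|+CY_i .
\end{equation}
Iteration and convexity give $\sup_i\E_{\theta,f}e^{\kappa|f_i|}<\infty$. As $x_i\le Y_i(1+e^{2|f_i|})$, it follows that
\begin{equation}\label{eq:xmom}
\sup_i\E_{\theta,f}\,x_i^\kappa<\infty\quad\text{for some }\kappa\in(0,1).
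\end{equation}
By \eqref{eq:score}, for every $x$ and every $f\in\F$,
\begin{equation}\label{eq:tri}
|s_u|\le C+x,\qquad|s_v|\le C(1+x+|u|).
\end{equation}
Finally, $\E_{\theta,f}\|J_{1,n+1}\|^{m+1}\le C^n$. By H\"older's inequality, an $m$-stable set is therefore $m'$-stable for some $m'>m$.

\begin{lemma}[Synchronization]\label{le:sync}
For $\theta\in\Theta$, $f,f'\in\F_\theta$, and $\varepsilon>0$, there is a word after which the filters started at $f$ and $f'$ are less than $\varepsilon$ apart.
\end{lemma}

\pf{Lemma \ref{le:sync}}
Put $t=u+v$. Primes refer to the second filter, and all symbols denote current values. We let $N\to\infty$, with constants depending on $\theta,f,f'$, and write $y\asymp N$ for $\kappa N\le y\le CN$. By \eqref{eq:score}, a duration $x\ge1$ maps $(u,v)$ to
\begin{equation}\label{eq:push}
(b_uu,\,b_vv)+(a_u,a_v)\,x(1-p)+O\big(1+a_vr(\ln x+h)\big).
\end{equation}

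\emph{Step 1.} Feed $x=N$. The time-varying coordinates among $u,v,u',v'$ become $\asymp N$. Suppose that $t=t'$ initially. In the scale model this means $f=f'$. In the full model the new distance is $O(\ln N)$, and we go to Step 4 with $X=N$. Otherwise we may assume $t>t'$ initially. After the step, $u'-u\asymp N$, and in the full model also $v'-v\asymp N$.

\emph{Step 2.} Now $e^{-CN}\le1-p\le e^{-\kappa N}$ and $1-p'\le(1-p)/2$. In the full model, also $r,r'\le e^{-\kappa N}$. Let $\Delta(x)$ be the value of $t'-t$ after feeding $x$ next. For $1\le x\le x^*=\lceil KN/(1-p)\rceil$, \eqref{eq:push} gives
\[
\Delta(x)=b_u(u'-u)+b_v(v'-v)-(a_u+a_v)\,x(p'-p)+O(1).
\]
Thus $\Delta(1)>0$, and $\Delta(x^*)<0$ if the constant $K$ is large. By \eqref{eq:score},
\[
|\Delta(x+1)-\Delta(x)|\le(a_u+a_v)(1-p)+a_v(r+r')\le Ce^{-\kappa N}.
\]
Hence some $x\le x^*$ has $|\Delta(x)|\le Ce^{-\kappa N}$, and we feed it. This completes the proof for the scale model. In the full model, we still have $u,v,u',v'\asymp N$.

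\emph{Step 3.} Put $X=e^{\kappa N}$, so that $|t-t'|\le C/X$, and feed $x=\lceil X/(1-p)\rceil$. Since $|\ln(1-p)-\ln(1-p')|\le|t-t'|$, both $x(1-p)$ and $x(1-p')$ equal $X+O(1)$. Also $\ln x=O(N)$. By \eqref{eq:push}, afterwards $u,v,u',v'\asymp X$ and $|f-f'|=O(\ln X)$.

\emph{Step 4.} Feed $L=\lfloor\ln X/(2\ln(1/b_v))\rfloor$ zeros. By \eqref{eq:score}, $|s(0,f)|\le Crh$. This score is also bounded on $\F$, because $\omega\le e^{-rh}/\pi$. Throughout these $L$ steps, both filters therefore satisfy $v\ge\kappa\sqrt X$ and $|u|+|v|\le CX$. Their scores are thus $O(Xe^{-\kappa\sqrt X})$. The final distance is at most $C\bar b^L\ln X+CXe^{-\kappa\sqrt X}$, which tends to zero. \qed

\begin{lemma}[Separation]\label{le:sep}
For $\theta,\theta_0\in\Theta$, $f\in\F_\theta$, and $g\in\F_{\theta_0}$,
\[
\mathcal A_n:=\sum_{x\in\mathbb N_0^n}\sqrt{\Pp_{\theta,f}(x)\Pp_{\theta_0,g}(x)}\le C(1+|f|+|g|)\,e^{-\kappa n|\theta-\theta_0|^2}.
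\]
\end{lemma}

\pf{Lemma \ref{le:sep}}
Put $d=|\theta-\theta_0|$ and $V=|f|+|g|$. We first show that for every $K$ there is $\kappa_1>0$ with
\begin{equation}\label{eq:three}
\mathcal A_3\le1-\kappa_1d^2\qquad\text{when }V\le K.
\end{equation}
Let $\varepsilon=\sqrt{2(1-\mathcal A_3)}$, which bounds the total variation distance between the two laws of $(x_1,x_2,x_3)$. Consider words of length at most three with letters in $\{0,1,2,3\}$. The states they reach lie in a compact set and their probabilities are bounded below. The corresponding conditional probabilities under the two laws therefore differ by $O(\varepsilon)$.

The state is a smooth function of $P_f(1),P_f(2),P_f(3)$. Indeed, $2P_f(2)/P_f(1)=p(1+r)$ and $3P_f(3)/P_f(2)=p(2+r)$ determine $p$ and $r$, and then $P_f(1)$ determines $\pi$. So the two states after any such word of length at most two differ by $O(\varepsilon)$. The empty word shows that the static parameters differ by $O(\varepsilon)$. For a time-varying coordinate $j$, we obtain
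\[
(c_j-c_{0j})+(b_j-b_{0j})\tilde g_j+(a_j-a_{0j})s_j(x,\tilde g)=O(\varepsilon)
\]
for all $x\le3$ and all $\tilde g\in\{g\}\cup\{\phi_{\theta_0}(y,g):y\le3\}$.

No $s_j(\cdot,\tilde g)$ is constant on $\{0,1,2,3\}$: $s_w$ changes sign, while on $x\ge1$, $s_u$ is strictly increasing and $s_v$ is strictly convex. By compactness, the oscillation of $s_j$ on this set is bounded below. Varying $x$ gives $a_j-a_{0j}=O(\varepsilon)$. Since $a_{0j}$ is bounded below, varying $y$ gives $b_j-b_{0j}=O(\varepsilon)$, and then $c_j-c_{0j}=O(\varepsilon)$. This proves \eqref{eq:three}.

Next let $f_4$ and $g_4$ be the two states after three observations, and define
\[
Q\psi(f,g)=\sum_{x\in\mathbb N_0^3}\sqrt{\Pp_{\theta,f}(x)\Pp_{\theta_0,g}(x)}\,\psi(f_4,g_4).
\]
Then $Q1=\mathcal A_3\le1$. The Cauchy--Schwarz inequality and \eqref{eq:drift} give $QV\le\bar bV+C_1$. Choose $K\ge1$ such that $\bar bV+C_1\le(1+\bar b)V/2$ for $V>K$. Set $U=1+\eta d^2V$ with $\eta=\kappa_1/(2C_1)$. Then
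\[
QU\le1-\tfrac12\kappa_1d^2+\bar b\eta d^2V\quad(V\le K),\qquad QU\le U-\tfrac12(1-\bar b)\eta d^2V\quad(V>K).
\]
As $d$ is bounded, $QU\le(1-\kappa d^2)U$ in both cases. Hence $\mathcal A_{3n}=Q^n1\le(1-\kappa d^2)^nU$. The lemma follows because $\mathcal A_n$ is non-increasing. \qed

\section{Proofs of Asymptotic Properties}

\pf{Theorem \ref{th:inv}}
Choose $\gamma<1$ with $\gamma^m>\rho$. By \eqref{eq:stable}, the Markov property, Lemma \ref{le:env}, and a union bound, the event
\begin{equation}\label{eq:good}
\|J_{j,i}\|\le Lj^{2/m}\gamma^{i-j}\quad\text{and}\quad Y_j\le Lj\qquad\text{for all }1\le j\le i
\end{equation}
has $\Pp_{\theta,f}$-probability tending to one as $L\to\infty$, uniformly in $f$. Fix $L$ for which this probability is at least $1/2$.

The error $e_i=\hat f_i-f_i$ satisfies $e_{i+1}=J_ie_i+O(Y_i|e_i|^2)$ while $|e_i|\le\varepsilon_0$. Suppose that \eqref{eq:good} holds and that $|e_j|\le2L\gamma^{j-1}|e_1|\le\varepsilon_0$ for $j<i$. Then
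\[
|e_i|\le L\gamma^{i-1}|e_1|+CL^4\sum_{j<i}(j+1)^{1+2/m}\gamma^{i-1-j}\gamma^{2(j-1)}|e_1|^2\le L\gamma^{i-1}|e_1|(1+CL^3|e_1|).
\]
By induction there is $\varepsilon>0$, independent of $f$, such that $|e_1|<\varepsilon$ implies $e_i=O(\gamma^i)$ on \eqref{eq:good}.

Let $\psi(f,g)=\Pp_{\theta,f}(e_i=O(\gamma^i))$. We have shown $\psi\ge1/2$ when $|f-g|<\varepsilon$. By Lemma \ref{le:sync} and continuity, every pair has a neighborhood that one fixed word maps into this region. So $\psi$ is bounded away from zero on compact sets.

By \eqref{eq:xmom} and \eqref{eq:tri}, applied first to $u$ and then to $v$, we have $\sup_i\E(|f_i|+|\hat f_i|)^\kappa<\infty$. Fatou's lemma gives $\liminf_i(|f_i|+|\hat f_i|)<\infty$, and hence $\limsup_i\psi(f_i,\hat f_i)>0$, almost surely. By the Markov property and L\'evy's zero--one law, $\psi(f_i,\hat f_i)$ converges to the indicator of $\{e_i=O(\gamma^i)\}$. This proves (i).

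The log-likelihood ratio of $\Pp_{\theta,f}$ to $\Pp_{\theta,g}$ on $n$ observations is $\sum_{i\le n}(\ell(x_i,f_i)-\ell(x_i,\hat f_i))$. Under $\Pp_{\theta,f}$, its terms are eventually bounded by $Y_i|e_i|$, so it has a finite limit almost surely. This implies $\Pp_{\theta,f}\ll\Pp_{\theta,g}$ (Durrett, 2019, Section 4.3). By symmetry, (ii) follows.

The chain $(f_i)$ is Feller on the closed set $\F_\theta$, and its laws are tight by \eqref{eq:drift}. It therefore has an invariant law, and hence an ergodic one, say $\nu$. For a bounded Lipschitz function $\varphi$, we have $n^{-1}\sum_{i\le n}\varphi(f_i)\to\int\varphi\,d\nu$ almost surely from some initial state. By (i) and (ii), the same holds from every initial state. So $\nu$ is the only invariant law. The chain $(x_i,f_i)$ then also has a unique invariant law, and its stationary version is ergodic. \qed

\pf{Theorem \ref{th:con}}
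Choose $m>k$ such that $\Theta$ is $m$-stable, and $\sigma\in(1/2,1)$ with $m(2\sigma-1)>k$. For a set $S$ of words of length $l$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{x\in S}\Pp_{\theta,f}(x)^\sigma\Pp_{\theta_0,g}(x)^{1-\sigma}\le\mathcal A_l^{2(1-\sigma)}\,\Pp_{\theta,f}(S)^{2\sigma-1}.
\end{equation}
From now on all letters are at most $n^K$. By \eqref{eq:tri}, there is a box $\mathcal D\subset\F$, with coordinates bounded by $Cn^K$, that contains all $\hat f_1(\theta)$ and is invariant under the corresponding updates. We write $\Pi$ for any bound of the form $Cn^C$ whose constants do not depend on the quantities $\theta_*$, $\delta$, and $l$ below. On $\mathcal D$, the derivatives of $\ell$ of orders one to three are bounded by $\Pi$.

Fix $\theta_*\in\Theta$ with $|\theta_*-\theta_0|\ge d$, and $\delta\in(0,1)$. For $f\in\mathcal D\cap\F_{\theta_*}$ and $l\le n$, define
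\begin{gather*}
\bar P_f(x)=\sup\{\Pp_{\theta,f'}(x):\theta\in\Theta,\ |\theta-\theta_*|\le\delta,\ f'\in\mathcal D\cap\F_\theta,\ |f'-f|\le2\delta\},\\
S_l=\sup_{f,\;g\in\mathcal D\cap\F_{\theta_0}}\ \sum_{x_1,\dots,x_l\le n^K}\bar P_f(x)^\sigma\,\Pp_{\theta_0,g}(x)^{1-\sigma}.
\end{gather*}
We bound $S_l$ by stopping at the first large expansion and covering the states again.

Let $f_i$ and $J_{j,i}$ be computed from $(\theta_*,f)$. Put $\Lambda=\delta^{-1/3}$, and let $T$ be the first $i$ with $\max_{j\le i}\|J_{j,i+1}\|>\Lambda$. The event $\{T=i\}$ depends only on $x_1,\dots,x_i$. By \eqref{eq:stable},
\begin{equation}\label{eq:T}
\Pp_{\theta_*,f}(T=i)\le\sum_{j\le i}C\rho^{i+1-j}\Lambda^{-m}\le C\Lambda^{-m}.
\end{equation}
For $j\le i\le T+1$, we have $\|J_{j,i}\|\le\Pi\Lambda$.

Take $(\theta,f')$ as in the definition of $\bar P_f$, and let $e_i=f'_i-f_i$. Then $e_{i+1}=J_ie_i+\xi_i$ with $|\xi_i|\le\Pi(\delta+|e_i|^2)$. If $i\le\min(T,l)+1$ and $|e_j|^2\le\delta$ for $j<i$, summation gives
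\begin{equation}\label{eq:shadow}
|e_i|\le\Pi\Lambda\delta=\Pi\delta^{2/3}.
\end{equation}
When $\delta\le1/\Pi$ for a suitable $\Pi$, this implies $|e_i|^2\le\delta$, so \eqref{eq:shadow} holds for all these $i$ by induction. For such $\delta$, we may also assume $|\ell(x_i,f_i')-\ell(x_i,f_i)|\le1/n$ for $i\le\min(T,l)$. The probability of the first $\min(T,l)$ letters under $(\theta,f')$ is then at most three times their probability under $(\theta_*,f)$.

Suppose that $T=i<l$. By \eqref{eq:shadow}, the $k$ time-varying coordinates of all possible $f'_{i+1}$ can be covered by $\Pi\Lambda^k$ balls of radius $\delta$. The static coordinates are within $\delta$ of those of $\theta_*$. So there are at most $\Pi\Lambda^k$ points $f^\circ\in\mathcal D\cap\F_{\theta_*}$, depending on $x_1,\dots,x_i$, such that
\[
\bar P_f(x_1,\dots,x_l)^\sigma\le3\,\Pp_{\theta_*,f}(x_1,\dots,x_i)^\sigma\sum_{f^\circ}\bar P_{f^\circ}(x_{i+1},\dots,x_l)^\sigma .
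\]
Split the sum in $S_l$ into the cases $T\ge l$ and $T=i<l$. Applying \eqref{eq:holder}, \eqref{eq:T}, and Lemma \ref{le:sep}, we obtain
\[
S_l\le\Pi e^{-\kappa d^2l}+\Pi\Lambda^{k-m(2\sigma-1)}\sum_{i=1}^{l-1}e^{-\kappa d^2i}S_{l-i}.
\]
The exponent of $\Lambda$ is negative. We can therefore take $\delta=1/(Cn^C)$ so small that the factor in front of the sum is at most $1/(2n)$. Induction on $l$ gives $S_l\le2\Pi e^{-\kappa d^2l}$.

Let $Z_n(\theta)$ be the ratio of the likelihood at $\theta$ to the likelihood at $\theta_0$. The map $\hat f_1(\cdot)$ is Lipschitz. Cover $\{\theta\in\Theta:|\theta-\theta_0|\ge d\}$ by at most $C\delta^{-9}$ balls of radius $\delta/C$ with centers $\theta_*$ in this set. Summing the bounds on $S_n$ gives
\[
\E_0\Big[\sup_{|\theta-\theta_0|\ge d}Z_n(\theta)^\sigma\ ;\ \max_{i\le n}x_i\le n^K\Big]\le Cn^Ce^{-\kappa nd^2}.
\]
Since $Z_n(\hat\theta_n)\ge1$, \eqref{eq:tail} follows.

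By \eqref{eq:xmom}, for large $K$ we have $\max_{i\le n}x_i\le n^K$ eventually, almost surely. The Borel--Cantelli lemma, with $d$ a large multiple of $\sqrt{\ln n/n}$, gives the rate under $\Pp_0$. Theorem \ref{th:inv}(ii) transfers it to any initial state. \qed

\pf{Theorem \ref{th:an}}
Choose $m>2$ such that $\theta_0$ is $m$-stable. Write $f_i=\hat f_i(\theta_0)$, which is the true state under $\Pp_0$. Let $s_i$ and $H_i$ be the score and Hessian at $(x_i,f_i)$, and let $D_i=\partial\hat f_i(\theta_0)/\partial\theta'$. Put
\[
\Delta_n=n^{-1/2}\sum_{i\le n}D_i's_i,\qquad\I_n=-n^{-1}\sum_{i\le n}D_i'H_iD_i .
\]

\emph{Step 1: limits of $\Delta_n$ and $\I_n$.} We have $D_{i+1}=J_iD_i+E_i$, where $E_i=\partial\phi_{\theta_0}(x_i,f_i)/\partial\theta'$ has norm at most $C(|f_i|+Y_i)$. Stability and the Markov property give $\sup_i\E_0\|D_i\|^m<\infty$. In particular, $\|D_i\|=O(i)$ almost surely.

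Mark by a star the quantities computed from the true states of the two-sided stationary version. The series $D_i^*=\sum_{j<i}J^*_{j+1,i}E_j^*$ converges in $L^m$ and defines a stationary ergodic sequence. By Lemma \ref{le:env}, $\I=\I(\theta_0)$ is finite. The stationary law of $(x_i)_{i\ge1}$ is equivalent to $\Pp_0$ by Theorem \ref{th:inv}(ii). Under this law,
\[
D_{i+1}-D^*_{i+1}=J_i^*(D_i-D_i^*)+(J_i-J_i^*)D_i+(E_i-E_i^*).
\]
The last two terms vanish exponentially fast by Theorem \ref{th:inv}(i) and Lemma \ref{le:env}. The starred quantities satisfy \eqref{eq:good} for some random $L$. Hence $D_i-D_i^*$ vanishes exponentially fast as well. The ergodic theorem now gives
\[
n^{-1}\sum_{i\le n}D_i's_is_i'D_i\to\I,\qquad\I_n\to\I
\]
almost surely under the stationary law, and so under $\Pp_0$.

Under $\Pp_0$, the $D_i's_i$ are martingale differences bounded in $L^m$ with $m>2$, and their average outer product has a constant limit. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives $\Delta_n\to N(0,\I)$ stably. This convergence therefore also holds under every law that is absolutely continuous with respect to $\Pp_0$.

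\emph{Step 2: complex perturbations.} We now work under $\Pp_0$. For $\eta>0$, define
\[
G_0=0,\qquad G_i=\sum_{j=1}^i\|J_{j,i}\|(1+\eta G_{j-1}).
\]
Stability and the Markov property give $\|G_i\|_m\le C(1+\eta\max_{j<i}\|G_j\|_m)$. Fix $\eta$ so small that $\sup_i\|G_i\|_m<\infty$. Let
\[
\Omega_i=\{Y_j\le K\ln n\text{ for }j<i,\ \ G_j\le n^{1/m}\ln n\text{ for }j\le i\}.
\]
This event depends only on $x_1,\dots,x_{i-1}$, and $\Pp_0(\Omega_{n+1})\to1$ for large $K$. On $\Omega_i$, \eqref{eq:drift} gives $|f_j|\le C\ln n$ for $j\le i$.

Fix $\beta\in(1/m,1/2)$ and put $\varrho=n^{-\beta}$. For complex $z$, let $e_i(z)=\hat f_i(\theta_0+z)-f_i$. We claim that, for large $n$ and on $\Omega_i$, the function $e_i$ is holomorphic on the polydisc $\max_l|z_l|<2\varrho$ and satisfies
\begin{equation}\label{eq:cplx}
|e_i(z)|\le C_2(\ln n)G_i|z| .
\end{equation}
Write $e_{j+1}=J_je_j+\xi_j$ and $\xi_0=e_1$. By Lemma \ref{le:env}, we can choose $C_2$ such that $|\xi_0|\le C_2(\ln n)|z|$, and such that $|\xi_j|\le C_2(\ln n)(|z|+|e_j|^2)$ whenever $|e_j|\le\varepsilon_0$. If the claim holds for $j<i$, then $|e_j|\le C(\ln n)^2n^{1/m-\beta}$. For large $n$, this yields $|e_j|\le\varepsilon_0$ and $|e_j|^2\le\eta G_j|z|$. Substituting into $e_i=\sum_{j=1}^iJ_{j,i}\xi_{j-1}$ proves the claim by induction.

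Put $d_n=n^{-1/2}\ln n$. By \eqref{eq:cplx} and Cauchy's estimates, on $\Omega_i$,
\begin{equation}\label{eq:lin}
\|D_i\|\le C(\ln n)G_i,\qquad\sup_{|z|\le d_n}|e_i(z)-D_iz|\le C(\ln n)G_i\,d_n^2/\varrho .
\end{equation}

\emph{Step 3: uniform quadratic expansion.} The function $M(z)=\sum_{i\le n}\mathbf 1_{\Omega_i}s_i'e_i(z)$ is holomorphic. For each $z$ it is a sum of martingale differences, so $\E_0|M(z)|^2\le Cn(\ln n)^2\varrho^2$ by \eqref{eq:cplx}. The average $\bar M$ of $|M|$ over the torus on which all $|z_l|=\varrho$ is thus $O_P(\sqrt n\,\varrho\ln n)$. By Cauchy's formula, each Taylor coefficient of degree $j$ is at most $\bar M\varrho^{-j}$ in modulus. Therefore
\[
\sup_{|z|\le d_n}\Big|M(z)-\sum_{i\le n}\mathbf 1_{\Omega_i}s_i'D_iz\Big|\le C\bar M(d_n/\varrho)^2=O_P\big(n^{\beta-1/2}(\ln n)^3\big).
\]
On $\Omega_{n+1}$ and for real $|z|\le d_n$, Taylor's formula gives
\[
\ln Z_n(\theta_0+z)=M(z)+\frac12\sum_{i\le n}e_i'H_ie_i+O\Big(\ln n\sum_{i\le n}|e_i|^3\Big).
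\]
Note that $\sum_{i\le n}G_i^2=O_P(n)$. By \eqref{eq:cplx} and \eqref{eq:lin}, replacing $e_i$ with $D_iz$ in the quadratic term costs $O_P(n^{\beta-1/2}(\ln n)^6)$. The cubic term is $O_P(n^{1/m-1/2}(\ln n)^8)$. All three errors vanish, so
\begin{equation}\label{eq:lan}
\sup_{|z|\le d_n}\Big|\ln Z_n(\theta_0+z)-\sqrt n\,z'\Delta_n+\frac n2z'\I_nz\Big|=o_P(1).
\end{equation}

\emph{Step 4: conclusion.} Suppose that $\I z=0$ for some $z\ne0$. For each $\lambda$, \eqref{eq:lan} gives $Z_n(\theta_0+\lambda z/\sqrt n)\to1$ in probability. By Fatou's lemma, $\liminf_n\E_0Z_n(\theta_0+\lambda z/\sqrt n)^{1/2}\ge1$. Lemma \ref{le:sep} bounds this expectation by $Ce^{-\kappa\lambda^2|z|^2}$, a contradiction for large $\lambda$. So $\I$ is positive definite.

Let $\hat z=\hat\theta_n-\theta_0$ and $z^*=n^{-1/2}\I_n^{-1}\Delta_n$. By Theorem \ref{th:con} and Step 1, both have norm at most $d_n$ with probability tending to one. Comparing them in \eqref{eq:lan} gives $n(\hat z-z^*)'\I_n(\hat z-z^*)=o_P(1)$. Hence $\sqrt n(\hat\theta_n-\theta_0)=\I^{-1}\Delta_n+o_P(1)$ under $\Pp_0$. By Theorem \ref{th:inv}(ii), the same holds for any true initial state, and Step 1 completes the proof. \qed

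\section{Proofs of Parameter Restrictions}

Put $\tau=rp$. Differentiating \eqref{eq:score} gives
\[
H_{uu}=-(x+r)p(1-p)\quad(x\ge1),\qquad H_{uu}=\omega\tau\big((1-\omega)\tau-(1-p)\big)\quad(x=0).
\]
Under $\mathrm{NB}(r,p)$, the variable $(x+r)p(1-p)$ has mean $\tau$ and variance $\tau p^2$. Correcting the term $x=0$ and using $P_f(0)=(1-\pi)q/\omega$, we obtain, under $P_f$,
\begin{equation}\label{eq:mom}
\begin{aligned}
I:=-\E H_{uu}&=(1-\pi)\tau\big(1-q(1-\omega)\tau\big),\\
\E H_{uu}^2&=(1-\pi)\Big(\tau^2+\tau p^2+q\tau^2\big[\omega((1-\omega)\tau-(1-p))^2-(1-p)^2\big]\Big).
\end{aligned}
\end{equation}
The square bracket is at most $\omega(1-\omega)^2\tau^2\le4\tau^2/27$. Since $q\le e^{-\tau}$, we have $q\tau\le1/e$ and $q\tau^3\le27/e^3$. As $4/e^3<1/5$,
\begin{equation}\label{eq:bounds}
\tfrac58(1-\pi)\tau\le I\le\tau,\qquad\E H_{uu}^2\le(1-\pi)\tau\big(r+\tfrac65\big).
\end{equation}

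\pf{Proposition \ref{pr:scale}}
In the scale model, the only non-zero row of $J_{1,n+1}$ is the first row of $J_1$ multiplied by $\prod_{i=2}^n(b+aH_{uu}(x_i,f_i))$. By \eqref{eq:bounds},
\[
\E(b+aH_{uu})^2\le b^2+p(1-\pi)ar\big(ar+\tfrac65a-\tfrac54b\big).
\]
The right-hand side is at most the larger of $b^2$ and the left-hand side of \eqref{eq:suff}. It is thus bounded by some $\rho<1$ for all states and all $\theta\in\Theta$. Successive conditioning gives \eqref{eq:stable} with $m=2$. Under \eqref{eq:new}, $ar+6a/5\le6b/5$, so the bracket is negative. \qed

\pf{Proposition \ref{pr:sharp}}
By \eqref{eq:mom}, $\E(b+aH_{uu})^2\to\rho_\infty$ as $u\to\infty$. Since $s_u\ge-r$, there is a non-random $i_0$ such that $u_i\ge(c_u-ar)/(1-b)-1$ for all $i\ge i_0$ and all initial states in $\F_\theta$. For large $c_u$, the conditional mean square of $b+aH_{uu}$ is therefore uniformly close to $\rho_\infty$ from time $i_0$ on. This proves the first claim.

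If $\rho_\infty>1$, this mean square is at least $\gamma^2$ for some $\gamma>1$. The derivative $D_i=\partial u_i/\partial c_u$ satisfies $D_{i+1}=1+(b+aH_{uu})D_i$. Along any path, $D_{i_0}$ or $D_{i_0+1}$ is non-zero, and $H_{uu}$ is unbounded in $x$. So there is a word of length $i_1-1\ge i_0$ after which $|D_{i_1}|\ge2/(\gamma-1)$. Conditionally on this word, $\|D_{i+1}\|_2\ge\gamma\|D_i\|_2-1$ for $i\ge i_1$, and $\|D_i\|_2$ grows exponentially. The Fisher information is $\sum_{i\le n}\E[I(f_i)D_i^2]$, and $I$ is bounded below on $\F_\theta$ by \eqref{eq:bounds}. \qed

\pf{Corollary \ref{cor:bht}}
The assumption $\E x_i^4<\infty$ implies $\E\mu_{i+1}^4<\infty$. So the conditional expectation of $e^{4ax_i(1-p_i)}$ is finite, that is, $p_ie^{4a(1-p_i)}<1$ almost surely. Since $s_u$ is unbounded in $x$, the stationary law of $p_i$ charges every neighborhood of one. Hence $a\le1/4$, and so $(1-\pi)(ar)^2<(1-b)/4$.

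If $b\ge1/4$, then $6a/5\le5b/4$, and the left-hand side of \eqref{eq:suff} is below $b^2+(1-b)/4<1$. If $b<1/4$, then $(1-\pi)ar\le1/2$, and it is below $1/16+1/4+3/20<1$. Thus \eqref{eq:suff} holds on a small closed ball around $\theta_0$. A consistent ML estimator maximizes the likelihood over this ball with probability tending to one, and Theorem \ref{th:an} applies. \qed

\pf{Proposition \ref{pr:full}}
Here the constants depend only on $v_-$, $w_+$, and $b^+$. We first show that
\begin{equation}\label{eq:row}
\E|H_{uj}|^l\le C\tau\qquad\text{for }j\in\{u,v,w\}\text{ and }l=1,\dots,4.
\end{equation}
For $x\ge1$, we have $H_{uv}=H_{uu}+\tau$ and $H_{uw}=0$. Multiplying the $\mathrm{NB}(r,p)$ probabilities by $(x+r)p(1-p)/\tau$ gives those of $\mathrm{NB}(r+1,p)$. Under the latter law, $x(1-p)$ has bounded moments, as in Lemma \ref{le:env}. So the positive durations contribute $O(\tau)$. For $x=0$, we have $s_u=-\omega\tau$ and $|\nabla\tau|\le C\tau$. Also $|\nabla\omega|=\omega(1-\omega)|\nabla(w+rh)|\le C\omega(1+rh)\le C$. Hence $|H_{uj}|\le C\tau$ at zero, and \eqref{eq:row} follows because $\tau$ is bounded.

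Let $z=(z_u,z_\perp)\in\mathbb R\times\mathbb R^2$ and $z^+=(B+AH)z$. Expanding the fourth power and using \eqref{eq:row},
\[
\E(z_u^+)^4\le(b_u^4-4b_u^3a_uI)z_u^4+Ca_u\tau|z_u|^3|z_\perp|+Ca_u^2\tau|z|^4 .
\]
If $a^+$ is so small that $24a_uI\le1$, then $b_u^4\le b_u$ and $b_u^3\ge1-3(1-b_u)$ give
\[
b_u^4-4b_u^3a_uI\le\tfrac12(1+b_u)-4a_uI.
\]
By \eqref{eq:bounds}, $I\ge\kappa\tau$. Young's inequality then shows that, for small $a^+$,
\[
\E(z_u^+)^4\le\big(\tfrac12(1+b_u)-\kappa_1a_u\tau\big)z_u^4+C_1a_u|z_\perp|^4 .
\]
Put $\beta=(1+b^+)/2$. By Minkowski's inequality, Lemma \ref{le:env}, \eqref{eq:row}, and the symmetry of $H$, we have $\|z_\perp^+\|_4\le\beta|z_\perp|+Ca^+\tau^{1/4}|z_u|$ for small $a^+$. Convexity gives
\[
\E|z_\perp^+|^4\le\beta|z_\perp|^4+C_2(a^+)^4\tau z_u^4 .
\]
Let $V(z)=z_u^4+\lambda a_u|z_\perp|^4$ with $\lambda=2C_1/(1-\beta)$. Decrease $a^+$ until $\lambda C_2(a^+)^4\le\kappa_1$. Adding the two bounds yields
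\[
\E V(z^+)\le\tfrac12\big(1+\max(b_u,\beta)\big)V(z)\qquad\text{for all }f\in\F .
\]
On the compact set $\Theta$, this factor is bounded away from one and $V(z)$ is comparable to $|z|^4$. Iterating the inequality and applying it to the three basis vectors gives \eqref{eq:stable} with $m=4$. \qed

\end{document}
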